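# Gain–loss risk limits under frequent trading: the cost of learning the volatility

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the least capital with which the seller of a European option, trading on $n$ dates, can meet a gain–loss limit with zero floors under a whole family of trial measures. The trial measures are regular, risk-neutral, discrete-time local volatility models for one stock. We call the excess of this capital over the highest model price the reserve. For a finite-dimensional ellipsoid of models, under nondegeneracy conditions, the reserve is either asymptotic to an explicit multiple of $\sqrt{\log n/n}$ or of exact order $n^{-1/(m+2)}$. Here $m\ge1$ is the order to which a vega-neutral perturbation of the variance can vanish at the initial point. Each of these rates occurs for a call. For compact families of smooth models determined by their Taylor series, the reserve tends to zero. For Denjoy–Carleman classes of term structures, and claims whose Black–Scholes price has a nondegenerate maximum in the variance with nonzero vanna, it tends to zero exactly when the class is quasi-analytic. For such claims and analytic term structures it decays only like $\exp(-(c+o(1))\sqrt{\log n})$, and we identify $c$.

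**Keywords** Acceptability · Gain–loss ratio · Volatility uncertainty · Discrete hedging · Minimax rates

## 1 Introduction

This paper asks how much capital is needed to hedge an option acceptably when trading is frequent and the volatility model is unknown. The highest price over a family of models is a standard conservative valuation (Cont 2006). But different models prescribe different hedges, and the seller must follow a single strategy. We determine, for broad classes of families, whether the highest price suffices in the limit of continuous trading and how much must be added before that limit.

Bernardo and Ledoit (2000) accept a position if its expected gain is at least $\lambda$ times its expected loss. Carr et al. (2001) instead test expected values under several trial measures, and Larsen et al. (2005) carry that criterion to continuous time. Pınar (2011) combines the two ideas on a finite tree and characterizes the resulting prices by linear programming duality. His examples use two Black–Scholes volatilities and at most two trading periods, and he leaves continuous trading for further study. Biagini and Pınar (2013) show that the best gain–loss ratio is infinite in the Black–Scholes model with a risk premium, which is one reason to use risk-neutral trial measures.

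When the model is known, hedging a call on $n$ dates leaves an error of order $n^{-1/2}$ (Bertsimas et al. 2000; Gobet and Temam 2001). When it is unknown, Avellaneda et al. (1995) and Lyons (1995) super-replicate over a volatility band, Becherer and Kentia (2017) obtain good-deal bounds for such a band, and Herrmann et al. (2017) penalize deviations from a reference model. In those settings volatility may change freely, so its past says nothing about its future. Mykland (2000) turns bounds on cumulative variance into conservative hedges. Detering and Packham (2016) measure model risk by the losses of a misspecified hedge. Closest in spirit are Bielecki et al. (2019) and Chen and Ludkovski (2021), who build parameter estimation into robust control and treat it by dynamic programming and numerical methods. We know of no earlier matching upper and lower bounds on the capital required when volatility has to be learned.

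Our main result gives such bounds for finite-dimensional ellipsoids of local volatility models. It assumes a nondegenerate most expensive model and a nonzero sensitivity of the initial hedge. Learning then costs more than discrete rebalancing, and the rate does not depend on $\lambda>1$. For a call, a small ellipsoid of uncertainty about level, skew and term structure already gives the rate $n^{-1/3}$. The lower bounds apply to all trading strategies. Their proofs adapt Le Cam's two-point method (see Tsybakov 2009) and the coding argument of Rissanen (1984). For infinite-dimensional families we also use the modulus of continuity method of Donoho (1994).

Section 2 sets up the model, and Sect. 3 states and proves the main result. Section 4 treats finitely many trial measures. Sections 5 and 6 treat infinite-dimensional families. Section 7 gives option pricing examples, and Sect. 8 concludes.

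## 2 Preliminaries

There is one stock, with discounted price $S_k=S_0e^{X_k}$ at the dates $t_k=k/n$, $0\le k\le n$. Let $\mathcal F_k=\sigma(X_0,\dots,X_k)$.

**Definition 1** A family $\mathcal A$ of functions $a(t,x)$ on $[0,1]\times\mathbb R$ is *regular* if its members lie between two positive constants and, for each $j\ge0$, the derivatives $\partial_x^ja$ are uniformly bounded and uniformly Lipschitz in $t$.

All families below are regular. The local variance $a$ defines a trial measure $\mathbb P^a$ through $X_0=0$ and

$$X_{k+1}-X_k=\sqrt{a_k/n}\,Z_{k+1}-a_k/(2n),\qquad a_k=a(t_k,X_k),$$

where the $Z_k$ are independent standard normal variables. The returns $R_{k+1}=S_{k+1}/S_k-1$ are martingale differences with conditional variance $O(1/n)$. A strategy is an adapted sequence $H_k$ of amounts held in the stock, integrable under each trial measure. Its gain is $G_k=\sum_{j<k}H_jR_{j+1}$.

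The claim is $C=g(X_n)$, with $g$ bounded and Lipschitz. This covers puts and spreads. It covers calls by put–call parity, which shifts all the prices below by the same constant.

Fix $\lambda>1$. Following Pınar (2011), with zero floors, the seller's price $\xi_n$ is the infimum of the numbers $x$ for which some strategy satisfies

$$\mathbb E^a[(x+G_n-C)_+]-\lambda\,\mathbb E^a[(x+G_n-C)_-]\ge0\qquad\forall a\in\mathcal A.$$

Since $z_+-\lambda z_-=\min_{1\le\zeta\le\lambda}\zeta z$, we have

$$\xi_n=\inf_H\sup_{a\in\mathcal A}\rho^a(C-G_n),\qquad \rho(L)=\sup_{1\le\zeta\le\lambda}\frac{\mathbb E[\zeta L]}{\mathbb E[\zeta]},$$

where $\zeta$ now ranges over random variables. The functional $\rho$ is an expectile (Bellini et al. 2014). We use three of its properties.

- **R1** It is law invariant and sublinear, commutes with adding constants, and satisfies $|\rho(L)-\rho(L')|\le\lambda\|L-L'\|_1$.
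- **R2** $\rho(\mathbb E[L|\mathcal G])\le\rho(L)$ for every $\sigma$-algebra $\mathcal G$.
- **R3** $\rho(L)-\mathbb EL\ge\frac{\lambda-1}{2\lambda}\,\mathbb E|L-\mathbb EL|$.

For R2, replace $\zeta$ by $\mathbb E[\zeta|\mathcal G]$. For R3, take $\zeta=1+(\lambda-1)1_{\{L>\mathbb EL\}}$. We write $z_\lambda=\rho(Z_1)$, the positive root of $z=(\lambda-1)\mathbb E(Z_1-z)_+$.

The model price $V^a$ is the bounded solution of

$$V_t+\tfrac12a(V_{xx}-V_x)=0,\qquad V(1,\cdot)=g.$$

Define

$$V^*=\sup_{a\in\mathcal A}V^a(0,0),\qquad D(a)=V^*-V^a(0,0),\qquad r_n=\xi_n-V^*.$$

We call $r_n$ the *reserve*. Constants $c,K>0$, and those implicit in $\lesssim$, $\asymp$ and $O(\cdot)$, do not depend on $n$, on the date, or on $a\in\mathcal A$.

**Lemma 1** *Let $\delta_k^a=V_x^a(t_k,X_k)$. Then $|\delta^a_k|\lesssim1$ and, under $\mathbb P^a$,*

$$|\mathbb E^a[C|\mathcal F_k]-V^a(t_k,X_k)|\lesssim n^{-1/2},\qquad \Big\|C-V^a(0,0)-\sum_{k<n}\delta_k^aR_{k+1}\Big\|_2\lesssim n^{-1/2}.$$

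This classical type of estimate is proved in the Appendix. With $M^a=\sum_{k<n}(\delta^a_k-H_k)R_{k+1}$, it gives

$$r_n=\inf_H\sup_{a\in\mathcal A}\{\rho^a(M^a)-D(a)\}+O(n^{-1/2}).\tag{1}$$

Moreover,

$$0\le\rho^a(M^a)\le\lambda\|M^a\|_2\lesssim\Big(\frac1n\sum_{k<n}\mathbb E^a(\delta_k^a-H_k)^2\Big)^{1/2}.\tag{2}$$

In particular, $r_n\ge-Kn^{-1/2}$.

**Definition 2** The *order* of a smooth function $b$ is the least value of $2i+j$ with $\partial_t^i\partial_x^jb(0,0)\ne0$. A space $\mathcal E$ has *finite type* if it is finite-dimensional, its members are smooth and bounded together with all their derivatives, and every nonzero member has finite order.

The last requirement holds for real analytic functions. If $b\in\mathcal E$ has order $m$, then $|b(t,x)|\lesssim(\sqrt t+|x|)^m$. Hence $\|b(t_k,X_k)\|_p\lesssim t_k^{m/2}$ for every $p<\infty$.

Let $\dot V^a[b]$ be the derivative of $V^a$ in the direction $b\in\mathcal E$. The Appendix shows that, for $a,a+b\in\mathcal A$ and $j=0,1$,

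$$|\partial_x^j\dot V^a[b]|\lesssim|b|,\qquad |\partial_x^j(V^{a+b}-V^a-\dot V^a[b])|\lesssim|b|^2.\tag{3}$$

It also shows that $V^a$, $\dot V^a[b]$ and their $x$-derivatives are Lipschitz in $(t,x)$ for $t\le1/2$.

## 3 The main result

We consider families satisfying the following conditions.

**C1** $\mathcal A$ is a regular family that is a closed ellipsoid with nonempty interior in an affine space $a^\circ+\mathcal E$, where $\mathcal E$ has finite type. We use the Euclidean norm in which $\mathcal A$ is a ball.

**C2** There is $a^*\in\mathcal A$ with $D(a^*)=0$ and $D(a)\gtrsim|a-a^*|^2$ on $\mathcal A$.

For $b\in\mathcal E$, put

$$\nu(b)=\dot V^{a^*}[b](0,0),\qquad \ell_k(b)=\dot V_x^{a^*}[b](t_k,X_k),\qquad \ell=\ell_0 .$$

Thus $\nu$ is a vega and $\ell$ is a vanna. Let $U=\ker\nu$, and let $m$ be the largest order of a nonzero member of $U$.

**C3** $U\neq\{0\}$, and some $b\in U$ of order $m$ has $\ell(b)\ne0$.

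**Theorem 1** *Assume C1–C3, and let $\alpha=a^*(0,0)$.*

*(i) If $m=0$, then $U$ is spanned by a function $b$ with $b(0,0)=1$, and*

$$r_n=\big(z_\lambda\,\alpha^{3/2}|\ell(b)|+o(1)\big)\sqrt{\frac{\log n}{n}}.$$

*(ii) If $m\ge1$, then $r_n\asymp n^{-1/(m+2)}$ as $n\to\infty$.*

The exponent has a simple heuristic explanation. A perturbation $hb$ stays undetected until $nh^2t^{m+1}\approx1$. By then it has caused a hedging error of size $h\sqrt t$, while the spare capital under that model is only of size $h^2$. The two balance at $h^2\approx t\approx n^{-1/(m+2)}$.

The proof uses two geometric facts and three lemmas. First, (3) and C2 give $|\nu(a-a^*)|\lesssim D(a)$. If $\Pi$ is a linear projection of $\mathcal E$ onto $U$, then $I-\Pi$ factors through $\nu$. Hence

$$a-a^*=u+w,\qquad u=\Pi(a-a^*),\qquad |u|^2+|w|\lesssim D(a).\tag{4}$$

Second, for $b\in U$ and small $h>0$ there is $\bar a$ such that

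$$|\bar a-a^*|\lesssim h,\qquad \bar a+vb\in\mathcal A,\qquad D(\bar a+vb)\lesssim h^2\qquad(|v|\le h).\tag{5}$$

If $a^*$ is interior, take $\bar a=a^*$. If it is on the boundary and $\nu=0$, move it a distance $Kh$ towards the centre. If $\nu\ne0$, then $U$ is tangent to the ball at $a^*$, and a distance $Kh^2$ suffices.

**Lemma 2** *Let $\omega$ be a function on an interval that is Hölder of exponent $2/5$ and is not $C^1$ on any subinterval. If a smooth function $b$ vanishes on the graph of $\omega$, so do all its derivatives.*

*Proof* If $b_x\neq0$ at a point of the graph, the implicit function theorem makes $\omega$ smooth nearby. So $b_x$ vanishes on the graph, and then so does $b_{xx}$. Taylor's formula now gives

$$0=b(t+s,\omega(t+s))=s\,b_t(t,\omega(t))+O(|s|^{6/5}).$$

Thus $b_t$ vanishes on the graph too. Iterate. □

The paths of a nondegenerate diffusion almost surely satisfy these hypotheses.

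Choose a basis $\varphi_i$ of $\mathcal E$, with orders $m_i$, such that for each $j$ the $\varphi_i$ with $m_i\ge j$ span the members of order at least $j$. The polynomials $p_i(s,x)=\lim_{t\to0}t^{-m_i/2}\varphi_i(ts,\sqrt t\,x)$ are then linearly independent. For $k\ge1$, set

$$\Phi_{kj}=\big(t_k^{-m_i/2}\varphi_i(t_j,X_j)\big)_i,\qquad \Gamma_k=\frac1k\Big(I+\sum_{j<k}\Phi_{kj}\Phi_{kj}^\top\Big).$$

We observe $Y_j=n(X_{j+1}-X_j)^2=a_j+\varepsilon_j$, where

$$\varepsilon_j=a_j(Z_{j+1}^2-1)-a_j^{3/2}n^{-1/2}Z_{j+1}+a_j^2/(4n).\tag{6}$$

**Lemma 3** *Let $\mathcal A$ be regular and let $\mathcal E$ have finite type.*

*(i) Every moment of $\|\Gamma_k^{-1}\|$ is bounded uniformly in $k$, $n$ and $a\in\mathcal A$.*

*(ii) If $\mathcal A\subset a^*+\mathcal E$, there is an $\mathcal F_k$-measurable estimator $\hat b_k$ of $a-a^*$ whose $i$th coordinate has error $O(k^{-1/2}t_k^{-m_i/2})$ in every $L^p(\mathbb P^a)$, $p<\infty$.*

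*Proof* (i) Put $k_i=\lfloor2^{-i}k\rfloor$. Call the block $[k_{i+1},k_i)$ *near* if $|X_{k_{i+1}}|\le L\sqrt{t_{k_i}}$. Call it *good* if

$$\frac1{k_i}\sum_{k_{i+1}\le j<k_i}\Phi_{k_ij}\Phi_{k_ij}^\top\succeq\eta I .$$

Given $L,q>0$, there are $\eta>0$, $i_0$ and $k_*$ with the following property. A near block with $i\ge i_0$ and $k_i\ge k_*$ fails to be good with conditional probability at most $q$, given $\mathcal F_{k_{i+1}}$.

Otherwise there would be counterexamples with $\eta\to0$, $t_{k_i}\to0$ and $k_i\to\infty$. Along a subsequence, the rescaled chain converges in law to a Brownian motion $\omega$ on $[1/2,1]$, with some starting point and positive variance. The displayed matrix converges in law to $\int_{1/2}^1pp^\top(s,\omega(s))\,ds$. By Lemma 2 this limit is almost surely nonsingular, a contradiction.

Consider $J$ blocks $i_0\le i<i_0+J$, all with $k_i\ge k_*$. By summing a geometric series, $\sum_i|X_{k_{i+1}}|/\sqrt{t_{k_i}}$ is at most a constant times the sum of $J$ normalized absolute increments of $X$ over disjoint intervals. These have bounded conditional exponential moments, so the exponential of the sum has mean at most $K^J$, with $K$ independent of $L$. If no block is good, then at least half are not near, or at least half are near and not good. This has probability at most

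$$K^Je^{-LJ/2}+2^Jq^{J/2}.$$

Let $\bar m=\max m_i$. For any $p$ we may choose $L$ and $q$ to make this at most $2\cdot2^{-p(\bar m+1)J}$. If one of the blocks is good, then $\lambda_{\min}(\Gamma_k)\gtrsim2^{-(\bar m+1)J}$. We may take $J$ as large as $\log_2k-O(1)$, and always $\lambda_{\min}(\Gamma_k)\ge1/k$. Hence $\mathbb P^a(\lambda_{\min}(\Gamma_k)<\epsilon)\lesssim\epsilon^p$ for all $\epsilon>0$.

(ii) Let $\beta$ be the coordinate vector of $a-a^*$, with its $i$th entry multiplied by $t_k^{m_i/2}$. Put $\hat\beta=\Gamma_k^{-1}k^{-1}\sum_{j<k}\Phi_{kj}(Y_j-a_j^*)$. Then

$$\hat\beta-\beta=\Gamma_k^{-1}k^{-1}\Big(\sum_{j<k}\Phi_{kj}\varepsilon_j-\beta\Big).$$

The $\Phi_{kj}$ have bounded moments, so the bracket is $O(\sqrt k)$ in every $L^p$ by (6) and Burkholder's inequality. Apply (i) and undo the scaling. □

**Lemma 4** *For a regular family there are $c_0>0$ and $t_*\in(0,1/2]$ with the following property. Suppose $a^\pm\in\mathcal A$, $t=t_k\in(0,t_*]$, $D(a^\pm)\le\eta$, and*

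$$\mathbb E^{a^+}\sum_{j<k}(a_j^+-a_j^-)^2\le c_0,\qquad |V^{a^+}(t,x)-V^{a^-}(t,x)-\theta x|\le\eta\Big(1+\frac{x^2}t\Big)\quad\forall x.$$

*Then $r_n\ge c|\theta|\sqrt t-K(\eta+n^{-1/2})$.*

*Proof* The relative entropy between one step with variance parameter $p$ and one with parameter $q$ is

$$\frac12\Big(\frac pq-1-\log\frac pq\Big)+\frac{(p-q)^2}{8nq}\lesssim(p-q)^2.\tag{7}$$

By Pinsker's inequality, the restrictions of $\mathbb P^{a^\pm}$ to $\mathcal F_k$ are within $O(\sqrt{c_0})$ in total variation. Let $\mathbb M$ be the minimum of these two measures. For small $t$ we have $\mathbb E^{a^+}X_k^2\gtrsim t$ and $\mathbb E^{a^+}X_k^4\lesssim t^2$. The Paley–Zygmund inequality therefore gives $\int|X_k|\,d\mathbb M\gtrsim\sqrt t$ if $c_0$ is small.

Write $C_k^\pm=\mathbb E^{a^\pm}[C|\mathcal F_k]$. For any strategy, R2 and R3 give

$$\rho^{a^\pm}(C-G_n)\ge C_0^\pm+\frac{\lambda-1}{2\lambda}\int|C_k^\pm-C_0^\pm-G_k|\,d\mathbb M .$$

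Average the two inequalities. The triangle inequality eliminates $G_k$, so

$$\xi_n\ge\frac{C_0^++C_0^-}2+\frac{\lambda-1}{4\lambda}\int|C_k^+-C_k^--C_0^++C_0^-|\,d\mathbb M.$$

Now apply Lemma 1 and the hypotheses. □

*Proof of Theorem 1* If $m=0$, evaluation at $(0,0)$ is injective on $U$, so $U$ is one-dimensional.

**Step 1: the strategy.** Put $\tau_n=n^{-1/(m+2)}$, and let $\tau\in(0,1/2)$ be a small constant. Let $\hat a^{(k)}$ be the point of $\mathcal A$ nearest to $a^*+\hat b_k$. With estimators $\hat u_k\in U$ specified below, hold

$$H_k=\begin{cases}\delta_k^{a^*},&t_k<\tau_n,\\ \delta_k^{a^*}+\ell_k(\hat u_k),&\tau_n\le t_k<\tau,\\ \delta_k^{\hat a^{(k)}},&t_k\ge\tau.\end{cases}$$

Let $\sum'$ denote summation over the middle period, and put $M'=\sum'\ell_k(u-\hat u_k)R_{k+1}$. By (3), (4) and Lemma 3,

$$\|M^a-M'\|_2\le K\sqrt{D(a)\tau_n}+K\sqrt\tau\,D(a)+K_\tau n^{-1/2},$$

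where $K$ does not depend on $\tau$. For small $\tau$ it follows that, uniformly in $a$,

$$\rho^a(M^a)-D(a)\le\rho^a(M')-\tfrac12D(a)+O(\tau_n).\tag{8}$$

**Step 2: upper bound for $m\ge1$.** No nonzero member of $U$ has order above $m$. We can therefore choose $\Pi$ to vanish on every $\varphi_i$ with $m_i>m$. Take $\hat u_k=\Pi\hat b_k$. By Lemma 3,

$$\|M'\|_2^2\lesssim\frac1n{\sum}'k^{-1}t_k^{-m}\lesssim n^{-1}\tau_n^{-m}=\tau_n^2 .$$

With (1) and (8), this gives $r_n\lesssim\tau_n$.

**Step 3: lower bound for $m\ge1$.** Let $b$ be as in C3. Put $k=\lceil n\tau_n\rceil$, $t=t_k$ and $h=\gamma\sqrt t$, with $\gamma>0$ small. Take $a^\pm=\bar a\pm hb$ from (5). Then

$$\mathbb E^{a^+}\sum_{j<k}(a_j^+-a_j^-)^2\lesssim h^2kt^m\lesssim\gamma^2 .$$

Since $\nu(b)=0$, we have $\dot V^{a^*}[b](t,x)=\ell(b)x+O(t+x^2)$. By (3), Lemma 4 applies with $\theta=2h\ell(b)$ and $\eta\lesssim ht+h^2$. Thus

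$$r_n\ge c\gamma t-K(\gamma t^{3/2}+\gamma^2t+n^{-1/2}).$$

For small $\gamma$ and large $n$ this is $\gtrsim\tau_n$, which proves (ii).

**Step 4: upper bound for $m=0$.** Write $u=vb$, $b_j=b(t_j,X_j)$ and $w_j=w(t_j,X_j)$. Take $\hat u_k=\hat v_kb$, where

$$\hat v_k=\frac{\sum_{j<k}b_j(Y_j-a_j^*)}{1+\sum_{j<k}b_j^2},\qquad\text{so that}\qquad \hat v_k-v=\frac{\sum_{j<k}b_j(\varepsilon_j+w_j)-v}{1+\sum_{j<k}b_j^2}.$$

Lemma 3(i), applied to the space $U$, bounds all moments of $k/(1+\sum_{j<k}b_j^2)$. Hence this ratio is $1+O(\sqrt{t_k}+1/k)$ in every $L^p$. Also $b_ja_j=\alpha+O(\sqrt{t_j}+|a-a^*|)$ in every $L^p$. Put $T_k=\sum_{j=1}^k(Z_j^2-1)$. For $k\ge\sqrt n$, (4), (6) and Burkholder's inequality give

$$\|\hat v_k-v-\alpha T_k/k\|_4\lesssim n^{-1/2}+D(a)+\sqrt{D(a)/k}.$$

In every $L^p$ we further have

$$\ell_k(b)=\ell(b)+O(\sqrt{t_k}),\qquad \sqrt n\,R_{k+1}=\sqrt\alpha\,Z_{k+1}+O\big(\sqrt{t_k}+\sqrt{D(a)}\big).$$

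Let $N_n=\sum'(T_k/k)Z_{k+1}$, whose law does not depend on $a$. Orthogonality of martingale differences yields

$$\|M'+\ell(b)\alpha^{3/2}n^{-1/2}N_n\|_2\lesssim n^{-1/2}+\sqrt\tau\,D(a)+\sqrt{D(a)\log n/n},$$

with a constant independent of $\tau$. For small $\tau$, the effect of this error on $\rho^a$ is at most $\frac12D(a)+O(n^{-1/2})$.

The predictable variation $\sum'T_k^2/k^2$ of $N_n$ has mean $\sum'2/k=\log n+O(1)$. Its variance is $O(\log n)$, because $\operatorname{Cov}(T_j^2,T_k^2)=\operatorname{Var}(T_j^2)\lesssim j^2$ for $j\le k$. The fourth moments of the summands of $N_n$ have bounded sum. By the martingale central limit theorem, $N_n/\sqrt{\log n}$ converges in law to a standard normal variable. It is bounded in $L^2$, so R1 gives $\rho(\pm N_n)=(z_\lambda+o(1))\sqrt{\log n}$. Together with (1) and (8), this is the upper bound in (i).

**Step 5: lower bound for $m=0$.** Fix $\epsilon\in(0,1/20)$. Put $h=n^{-1/4}$ and $k_0=\lfloor n/\log n\rfloor$. For $|v|\le h$, let $a^v=\bar a+vb$ as in (5), and let $\mathbb P^v$ be its law on $\mathcal F_{k_0}$.

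Take a grid $\mathcal V$ of $\lfloor n^{1/4-\epsilon}\rfloor$ equally spaced points spanning $[-h,h]$. Its spacing is at least $n^{-1/2+\epsilon}$, while $\hat b_{k_0}$ has error $n^{-1/2}(\log n)^{O(1)}$. Hence there are disjoint events $F_v\in\mathcal F_{k_0}$ with $\min_{v\in\mathcal V}\mathbb P^v(F_v)\to1$.

Let $H$ be any strategy. The estimates below are uniform in $H$. Choose an $\mathcal F_k$-measurable $v_k\in[-h,h]$ minimizing $|\delta_k^{\bar a}+v_k\ell_k(b)-H_k|$. Projection onto an interval is a contraction, so (3) gives

$$|\delta_k^{a^v}-H_k|\ge|\ell_k(b)|\,|v-v_k|-Kh^2\qquad(|v|\le h).\tag{9}$$

Let $\mathbb Q$ be the law on $\mathcal F_{k_0}$ of the chain with variance parameters $q_k=a^{v_k}(t_k,X_k)$. It does not depend on $v$. Put

$$p_k=a^v(t_k,X_k),\qquad \Lambda_v=\sum_{k<k_0}(q_k/p_k-1)^2 .$$

Under $\mathbb P^v$, the $k$th increment of $\log(d\mathbb P^v/d\mathbb Q)$ has conditional mean $(\frac14+O(h))(q_k/p_k-1)^2$, by (7). Its conditional variance is $O((q_k/p_k-1)^2)$. Stop the martingale part before the partial sums of $\Lambda_v$ exceed $\log n$. Chebyshev's inequality then gives, uniformly in $v$,

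$$\mathbb P^v\big(\Lambda_v\le(1-9\epsilon)\log n,\ d\mathbb P^v/d\mathbb Q>n^{1/4-2\epsilon}\big)\to0 .$$

Since the $F_v$ are disjoint,

$$\sum_{v\in\mathcal V}\mathbb P^v\big(F_v\cap\{d\mathbb P^v/d\mathbb Q\le n^{1/4-2\epsilon}\}\big)\le n^{1/4-2\epsilon}=o(|\mathcal V|).$$

So for some $v\in\mathcal V$ we have $\Lambda_v>(1-9\epsilon)\log n$ with $\mathbb P^v$-probability $1-o(1)$. Fix this $v$.

Because $t_{k_0}\to0$, the quantities $p_k$, $b(t_k,X_k)$ and $\ell_k(b)$ converge in probability to $\alpha$, $1$ and $\ell(b)$, uniformly in $k\le k_0$. Since $h^4=1/n$, (9) shows that with probability $1-o(1)$,

$$\frac1n\sum_{k<k_0}p_k(\delta_k^{a^v}-H_k)^2\ge(1-11\epsilon)\,\alpha^3\ell(b)^2\,\frac{\log n}n.\tag{10}$$

Realize $Z_{k+1}$ as $\sqrt n(W_{t_{k+1}}-W_{t_k})$ for a Brownian motion $W$. Interpolate $1+R_{k+1}$ by

$$\exp\big(\sqrt{p_k}(W_t-W_{t_k})-p_k(t-t_k)/2\big).$$

This makes $M^{a^v}$ the terminal value of a continuous martingale $M_t$. The exponentials tend to one uniformly in probability. Put $s^2=(1-12\epsilon)\alpha^3\ell(b)^2\log n/n$. By (10), $\langle M\rangle_1\ge s^2$ with probability $1-o(1)$.

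Let $\vartheta$ be the first time $\langle M\rangle$ reaches $s^2$, or $1$ if it does not. By the Dambis–Dubins–Schwarz theorem, $M_\vartheta=\tilde W_{\langle M\rangle_\vartheta}$ for a Brownian motion $\tilde W$ on an extended space, and

$$\|M_\vartheta-\tilde W_{s^2}\|_2^2=\mathbb E[s^2-\langle M\rangle_\vartheta]=o(s^2).$$

By R2 and R1, $\rho(M_1)\ge\rho(M_\vartheta)\ge(z_\lambda-o(1))s$. Finally, $D(a^v)\lesssim n^{-1/2}=o(s)$. Apply (1) and let $\epsilon\downarrow0$. □

*Remark* Only R1–R3 were used, and the values of their constants do not matter. Expected shortfall at any level in $(0,1)$ has the same three properties. All results of this paper therefore hold for it, with $z_\lambda$ replaced by the expected shortfall of a standard normal variable.

## 4 Finitely many trial measures

Pınar (2011) works with finitely many trial measures. In that case learning can cost more than $n^{-1/2}$ if several models share the highest price, as happens when they are calibrated to the same quote.

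Let $\mathcal A^*=\{a\in\mathcal A:D(a)=0\}$. Let $m'$ be the largest order of a difference of two distinct members of $\mathcal A^*$, with $m'=0$ if $\mathcal A^*$ has one member.

**Theorem 2** *Let $\mathcal A$ be a finite regular family whose differences span a space of finite type. Then $|r_n|\lesssim n^{-1/(2m'+2)}$. If $m'\ge1$ and some pair attaining $m'$ has different initial hedges $V^a_x(0,0)$, then $r_n\asymp n^{-1/(2m'+2)}$ as $n\to\infty$.*

*Proof* Fix $a^*\in\mathcal A^*$, use its hedge at time zero, and estimate $a$ by $a^*+\hat b_k$. Before a small time $\tau$, hedge with the member of $\mathcal A^*$ nearest to the estimate in the coordinates of order at most $m'$. From $\tau$ on, hedge with the nearest member of $\mathcal A$.

Suppose $a\in\mathcal A^*$. By Lemma 3 with $p=4$, the probability of a wrong choice is $\lesssim\min\{1,(nt_k^{m'+1})^{-2}\}$ before $\tau$, and $O(1/n)$ afterwards. So (2) gives $\|M^a\|_2^2\lesssim n^{-1/(m'+1)}$. If $a\notin\mathcal A^*$, then $\rho^a(M^a)\le K\sqrt\tau+o(1)<D(a)$ for small $\tau$ and large $n$. Now use (1).

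For the lower bound, apply Lemma 4 to the given pair, with $t_k\sim\gamma n^{-1/(m'+1)}$ and $\gamma$ small. Here $\theta$ is the difference of the initial hedges and $\eta\lesssim t_k$. □

In particular, finitely many constant volatilities give the highest Black–Scholes price up to $O(n^{-1/2})$.

## 5 The continuous-trading limit

Finite dimension is not needed for the reserve to vanish.

**Theorem 3** *Let $\mathcal A$ be a regular family of smooth functions that is closed under locally uniform convergence. Suppose no two members have the same Taylor series at $(0,0)$. Then $r_n\to0$ for every bounded Lipschitz $g$.*

*Proof* By the Arzelà–Ascoli theorem, $\mathcal A$ is compact. Fix $\tau\in(0,1)$, and put

$$\Delta_n(a')=\max_{k\le n\tau}\Big|\frac1n\sum_{j<k}\big(Y_j-a'(t_j,X_j)\big)\Big| .$$

Choose $\hat a^n$ measurably, from a countable dense subset of $\mathcal A$, to minimize $\Delta_n$ up to $1/n$. Hold nothing before $\tau$, and hold $\delta_k^{\hat a^n}$ afterwards.

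Let $a^n\in\mathcal A$ be arbitrary, and pass to a subsequence with $a^n\to a$. Under $\mathbb P^{a^n}$, (6) and Doob's inequality give $\Delta_n(a^n)\to0$ in probability. Hence also $\Delta_n(\hat a^n)\to0$.

The pairs formed by the interpolated chain and $\hat a^n$ are tight. In any limit $(X,a')$, the process $X$ is the diffusion with local variance $a$, and $\int_0^t(a-a')(s,X_s)\,ds=0$ for all $t\le\tau$. By Lemma 2, $a$ and $a'$ have the same Taylor series at $(0,0)$. So $a'=a$ almost surely.

The functions $V_x^a$ are bounded and depend continuously on $a$, locally uniformly for $t<1$ (see the Appendix). By (1) and (2), $\limsup|r_n|\lesssim\sqrt\tau$. Let $\tau\downarrow0$. □

The next section shows that the Taylor series hypothesis cannot simply be dropped, and that the convergence can be slower than any power of $n$.

## 6 Uncertain term structures of volatility

Let $\mathcal A=\alpha+\mathcal K$, where $\alpha>0$ is a constant. Here $\mathcal K$ is a nonempty, closed, convex and symmetric set of functions $b(t)$ with $|b|\le\alpha/2$ and a common Lipschitz constant. Put

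$$B(v,x)=\mathbb E\,g(x+\sqrt v\,Z_1-v/2),\qquad \bar b(t)=\frac1{1-t}\int_t^1b(s)\,ds .$$

Then $V^{\alpha+b}(t,x)=B\big((1-t)(\alpha+\bar b(t)),x\big)$. We assume the following about the claim.

**C4** $B(\alpha,0)-B(v,0)\gtrsim(v-\alpha)^2$ on $[\alpha/2,3\alpha/2]$, and $B_{vx}(\alpha,0)\ne0$.

Thus $D(\alpha+b)\asymp\bar b(0)^2$. Section 7 shows that narrow out-of-the-money bull spreads satisfy C4. The uncertainty about future variance that remains at time $t_k$ is measured by

$$\omega_k=\max\Big\{|\bar b(t_k)|:\ b\in\mathcal K,\ \sum_{j<k}b(t_j)^2\le1\Big\}.$$

**Theorem 4** *Assume C4. There is $t_*>0$ such that, for $0<t_k\le t_*$ and $0<\tau\le1/2$,*

$$c\sqrt{t_k}\,\min\{\sqrt{t_k},\omega_k\}-\frac K{\sqrt n}\ \le\ r_n\ \le\ K\Big(\tau+\Big(\frac1n\sum_{n\tau\le j<n}\omega_j^2\Big)^{1/2}+\frac1{\sqrt n}\Big).$$

*Proof* Write $|y|=\max_{|z|\le1}y\cdot z$ for $y\in\mathbb R^k$. The minimax theorem gives

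$$\min_{y\in\mathbb R^k}\Big\{|y|+\max_{b\in\mathcal K}\Big(\bar b(t_k)-\sum_{j<k}y_jb(t_j)\Big)\Big\}=\omega_k .$$

For a minimizing $y$, symmetry of $\mathcal K$ and (6) show that $\sum_{j<k}y_j(Y_j-\alpha)$ estimates $\bar b(t_k)$ with $L^2$ error $O(\omega_k)$. Let $e_k$ be this estimate clipped to $[-\alpha/2,\alpha/2]$ if $t_k\ge\tau$, and let $e_k=0$ otherwise. Hold

$$H_k=B_x\big((1-t_k)(\alpha+e_k),X_k\big).$$

Since $|B_{vx}(v,x)|\lesssim1/v$, we have $|\delta_k^{\alpha+b}-H_k|\lesssim|\bar b(t_k)-e_k|$. The dates before $\tau$ contribute at most

$$K(|\bar b(0)|+\tau)\sqrt{\tau+1/n}\le D(\alpha+b)+O(\tau+1/n)$$

to $\rho(M^{\alpha+b})$. The upper bound follows from (1) and (2).

For the lower bound, put $t=t_k$. Multiply a maximizer in the definition of $\omega_k$ by a factor of modulus at most $\gamma$, so as to obtain $b\in\mathcal K$ with

$$h:=\int_t^1b=\gamma(1-t)\min\{\sqrt t,\omega_k\},\qquad \sum_{j<k}b(t_j)^2\le\gamma^2 .$$

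The second relation and the Lipschitz bound give $|\int_0^tb|\lesssim n^{-1/2}$. Hence $D(\alpha\pm b)\lesssim h^2+1/n$. We have $V^{\alpha\pm b}(t,x)=B(\alpha(1-t)\pm h,x)$ and $B_v(\alpha,0)=0$. So Lemma 4 applies with $\theta=2hB_{vx}(\alpha,0)$ and $\eta\lesssim ht+h^2+1/n$. Take $\gamma$ and $t_*$ small. □

**Corollary 1** *Assume C4. Then $r_n\to0$ if and only if every $b\in\mathcal K$ that vanishes on an initial interval has $\int_0^1b=0$. Otherwise $\liminf r_n>0$.*

*In particular, let $L_j>0$ be log-convex with $L_0=1$, and let $\mathcal K=\{b\in C^\infty[0,1]:|b^{(j)}|\le\alpha L_j/2\ \forall j\}$. Then $r_n\to0$ if and only if $\sum_jL_{j-1}/L_j=\infty$.*

*Proof* Suppose $b$ vanishes on an initial interval and has nonzero integral. Then $\omega_k\ge|\int_0^1b|$ for $t_k$ in that interval, and the lower bound gives $\liminf r_n>0$.

If there is no such $b$, compactness of $\mathcal K$ gives $\omega_{\lfloor nt\rfloor}\to0$ for each $t\in(0,1)$. Use dominated convergence in the upper bound, and let $\tau\downarrow0$.

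The last assertion follows from the Denjoy–Carleman theorem, stated in the Appendix. If the series diverges, only $b=0$ vanishes on an interval. If it converges, translate, dilate and scale a nonnegative compactly supported member of the class. This gives a nonzero $b\ge0$ in $\mathcal K$ that vanishes on $[0,1/2]$. □

**Corollary 2** *Assume C4. Let $\mu>1$, and let $\mathcal K$ consist of the real functions on $[0,1]$ that extend holomorphically to $|z|<\mu$ with modulus at most $\alpha/2$. Then*

$$r_n=\exp\Big(-(1+o(1))\sqrt{\log\mu\,\log n}\Big).$$

*Proof* Put $A=\log\mu\log n$. For the lower bound, take

$$d=\Big\lceil\tfrac12\sqrt{\log n/\log\mu}\Big\rceil,\qquad b(t)=\tfrac\alpha2(t/\mu)^d,\qquad k=\lfloor n\mu^{-2d}\rfloor .$$

Then $\sum_{j<k}b(t_j)^2\lesssim nt_k^{2d+1}\le t_k\to0$, so $\omega_k\gtrsim\mu^{-d}/d$. Theorem 4 gives $r_n\gtrsim\mu^{-2d}/d=e^{-(1+o(1))\sqrt A}$.

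For the upper bound, take $\tau=e^{-\sqrt A}$. Suppose $t=t_k\ge\tau$ and $\sum_{j<k}b(t_j)^2\le1$. Then $\int_0^tb^2\lesssim1/n$. Each derivative of $b$ is bounded on $[0,1]$ uniformly over $\mathcal K$, and $t\ge n^{-o(1)}$. The Gagliardo–Nirenberg interpolation inequality therefore gives $\sup_{[0,t]}|b|\le n^{-1/2+o(1)}$.

The Green function of $\mathbb C\setminus[0,t]$ with pole at infinity is $\log|w+\sqrt{w^2-1}|$, where $w=2z/t-1$. It is at most $\log(4/t)$ on $[0,1]$, and equals $\log(4\mu/t)+O(t)$ on $|z|=\mu$. Compare $\log|b|$ with an affine function of it on the slit disc. The maximum principle gives

$$\sup_{[0,1]}|b|\lesssim\big(\sup_{[0,t]}|b|\big)^{\chi(t)},\qquad \chi(t)\sim\frac{\log\mu}{\log(1/t)}\quad(t\to0).$$

Hence, for each $\epsilon\in(0,1)$, there is $t'>0$ such that for large $n$ and $\tau\le t_k\le t'$,

$$\omega_k^2\lesssim\exp\Big(-\frac{(1-\epsilon)A}{\log(1/t_k)}\Big)\le t_k^{-1}\exp\big(-2\sqrt{(1-\epsilon)A}\big).$$

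For $t_k>t'$, the bound on $\sup_{[0,1]}|b|$ from the last date before $t'$ gives $\omega_k\lesssim n^{-c}$. Theorem 4 yields $r_n\lesssim\sqrt{\log n}\,e^{-\sqrt{(1-\epsilon)A}}$. Let $\epsilon\downarrow0$. □

## 7 Option pricing examples

**Calls.** Consider a call with strike $S_0e^\kappa$. Let $\mathcal A$ be a ball of small radius $\epsilon$ in $a^\circ+\mathcal E$, centred at a constant variance $a^\circ$. For the call, $g''-g'$ is a positive multiple of the point mass at $\kappa$. The Feynman–Kac formula therefore gives

$$\dot V^{a^\circ}[b](0,x)=f(x)\,\mathbb E\int_0^1b\big(t,(1-t)x+t\kappa+\sqrt{a^\circ}\,\beta_t\big)\,dt,\tag{11}$$

where $f>0$ is smooth and $\beta$ is a standard Brownian bridge.

Suppose (11) at $x=0$ is a nonzero functional on $\mathcal E$. For small $\epsilon$, a most expensive model $a^*$ lies on the boundary, $\nu$ is an outward normal there, and $|\nu|$ is bounded below. By (3),

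$$D(a)\ge\Big(\frac{|\nu|}{2\epsilon}-K\Big)|a-a^*|^2,$$

so C2 holds. If (11) vanishes at $x=0$, its derivative there is $f(0)\,\mathbb E\int_0^1(1-t)b_x\,dt$. This is positive whenever $b_x>0$ for $t>0$. By continuity in $a^*$, this verifies C3 for small $\epsilon$ in each of the following cases.

1. *Level and skew:* $\mathcal E=\operatorname{span}\{1,\tanh x\}$, with $\kappa\ne0$. Here $U$ is spanned by $\tanh x-\gamma$, and $\gamma\ne0$ by (11). So $m=0$, and $r_n\asymp\sqrt{\log n/n}$.

2. *Level, skew and term structure:* $\mathcal E=\operatorname{span}\{1,\tanh x,t\}$, with any strike. Since $\nu(t)>0$, the members of $U$ of highest order are the multiples of some $\tanh x-\gamma t$. So $m=1$, and $r_n\asymp n^{-1/3}$.

3. *Any prescribed $m\ge0$:* $\mathcal E=\operatorname{span}\{\psi,t^{m+1}\}$. Take $\psi=t^{(m-1)/2}\tanh x$ for odd $m$, and $\psi=t^{m/2}(1+\tanh x)$ for even $m$. Then $U$ is spanned by some $\psi-\gamma t^{m+1}$, which has order $m$.

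Thus every rate in Theorem 1 occurs for every call.

**Spreads.** The digital option with log-strike $\kappa>0$ has

$$B(v,x)=\mathbb P\big(Z_1\le(x-\kappa-v/2)/\sqrt v\big).$$

At $x=0$ this has a unique, nondegenerate maximum at $v=2\kappa$, where $B_{vx}<0$. Prices of normalized bull spreads converge to it as the strikes merge, with all derivatives, locally uniformly in $v>0$. So a narrow spread satisfies C4 when $\alpha=\sigma^2$ is its price-maximizing variance.

For such a spread, let the volatility be an unknown constant in a small interval around $\sigma$. Theorem 1(i) gives

$$r_n\sim\frac{z_\lambda}2\,\sigma^2S_0\,\Big|\frac{\partial^2V}{\partial S\,\partial\sigma}\Big|\,\sqrt{\frac{\log n}n},$$

where the derivative is the Black–Scholes vanna at time zero. Corollaries 1 and 2 apply to the same spread when its term structure is unknown.

## 8 Conclusions and future research

In the settings studied here, the gap between the gain–loss price and the highest model price is governed by how quickly early returns reveal the correct hedge. For nondegenerate ellipsoids we found its exact order, and its leading constant when $m=0$. For convex classes of term structures, and claims satisfying C4, we found exactly when it survives in the continuous-trading limit.

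The results concern one stock, European claims, risk-neutral trial measures and zero floors. We have not identified the leading constant when $m\ge1$. Several assets, and stress measures with negative floors, also remain to be studied.

## Appendix

We use two classical results.

*Interior estimate* (Ladyzhenskaya et al. 1968; the higher derivatives follow by differentiating the equation). Let $a$ belong to a regular family. Suppose $u_t+\frac12a(u_{xx}-u_x)=f$ on $Q=[t,t+s^2]\times[x-s,x+s]$, with $s\le1$. Then, for each $j$,

$$|\partial_x^ju(t,x)|\lesssim s^{-j}\Big(\sup_Q|u|+\sum_{i\le j}s^{2+i}\sup_Q|\partial_x^if|\Big).$$

*Denjoy–Carleman theorem* (Rudin 1987, Chap. 19). Let $L_j$ be log-convex with $L_0=1$. Consider the smooth functions satisfying $|f^{(j)}|\le K_f^{j+1}L_j$ for all $j$ and some $K_f$. If $\sum L_{j-1}/L_j=\infty$, such a function on an interval is determined by its Taylor series at any point. Otherwise the class on $\mathbb R$ contains a nonzero, nonnegative, compactly supported function.

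**Derivative bounds.** Since $g$ is Lipschitz, $|V^a(t,x)-g(x)|\lesssim\sqrt{1-t}$. Fix $x$, and apply the interior estimate to $V^a-g(x)$ with $s^2=(1-t)/2$. This gives

$$|\partial_x^jV^a|\lesssim(1-t)^{(1-j)/2}\qquad(j\ge1).\tag{12}$$

By the equation, each of up to two time derivatives costs a further factor $(1-t)^{-1}$.

If $a^n\to a$ locally uniformly, weak convergence of the diffusions gives $V^{a^n}\to V^a$ pointwise. By these bounds, $V_x^{a^n}\to V_x^a$ locally uniformly for $t<1$.

Now let $u$ have zero terminal value and a source with $|\partial_x^jf|\lesssim\eta(1-t)^{-(j+1)/2}$ for all $j$. The maximum principle and the interior estimate give $|\partial_x^ju|\lesssim\eta(1-t)^{(1-j)/2}$ for all $j\ge0$. The functions

$$\dot V^a[b],\qquad V^{a+b}-V^a,\qquad V^{a+b}-V^a-\dot V^a[b]$$

solve the equation with source $-\frac12b(\partial_x^2-\partial_x)F$, where $F$ is $V^a$, $V^{a+b}$ and $V^{a+b}-V^a$, respectively. Taking $\eta=|b|$, $|b|$ and $|b|^2$ in turn proves (3). The stated Lipschitz bounds follow from these estimates and the equation.

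*Proof of Lemma 1* Write $V=V^a$ and $\mathbb E_k=\mathbb E^a[\,\cdot\,|\mathcal F_k]$. For $i=n-k\ge2$, Taylor's formula, the equation and (12) give

$$V(t_{k+1},X_{k+1})-V(t_k,X_k)=\delta_k^aR_{k+1}+\frac{a_k}{2n}(V_{xx}-V_x)(t_k,X_k)\,(Z_{k+1}^2-1)+e_k,$$

with $\|e_k\|_2\lesssim n^{-1/2}i^{-1}$ and $|\mathbb E_ke_k|\lesssim n^{-1/2}i^{-3/2}$. The second bound uses the vanishing of the odd moments of $Z_{k+1}$. In the last period, both the increment of $V$ and $\delta_{n-1}^aR_n$ are $O(n^{-1/2})$ in conditional $L^2$. Summing proves the first estimate. It proves the second once we show that

$$\frac1n\sum_{k\le n-2}\mathbb E^aV_{xx}(t_k,X_k)^2\lesssim1.\tag{13}$$

Expand $V_x$ in the same way, using $V_{tx}+\frac12a(V_{xxx}-V_{xx})=-\frac12a_x(V_{xx}-V_x)$. We obtain

$$\|\delta_{k+1}^a-\delta_k^a-V_{xx}(t_k,X_k)(X_{k+1}-X_k)\|_2\lesssim i^{-1},\qquad |\mathbb E_k(\delta_{k+1}^a-\delta_k^a)|\lesssim(ni)^{-1/2}+i^{-3/2}.$$

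The process $\delta^a$ is bounded, and its conditional drifts have bounded absolute sum. Telescoping $(\delta_k^a)^2$ therefore gives $\sum_{k\le n-2}\mathbb E^a(\delta_{k+1}^a-\delta_k^a)^2\lesssim1$. Since $\mathbb E_k(X_{k+1}-X_k)^2\gtrsim1/n$, (13) follows. □
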